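# When a Fixed Backup Controller Matches One That Knows the Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backup control barrier functions learn the uncertainty but keep the backup controller fixed, so their safe set is limited by what one memoryless feedback can achieve. We give conditions under which this restriction costs arbitrarily little. Consider a smooth, input-constrained, control affine system whose hidden variables, either constant parameters or unmeasured states, stay in a compact set. Take a Lipschitz feedback that is allowed to read them. We prove that one smooth feedback of the measured state reproduces its flow to any accuracy over a finite horizon, for every hidden value and every initial state in a compact set. Three conditions are required at almost all times at which the informed feedback depends on the hidden variables: a measured coordinate increases, the measured velocities span at least three dimensions, and the informed feedback uses only observable information. The first two cannot be dropped. For analytic systems satisfying global versions of them, the third is necessary and sufficient. Under these conditions, a fixed backup controller recovers the informed implicit safe set up to any margin. We verify the conditions for a planar quadrotor with six unknown parameters and an unknown sinusoidal gust. The proof is nonconstructive, and the required gains generally grow with the accuracy.

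**Index Terms:** Constrained control, robust nonlinear control, adaptive control, static output feedback, control barrier functions.

## I. Introduction

Control barrier functions (CBFs) enforce state constraints by filtering a primary controller [2]. With bounded inputs, they need a set on which safe inputs exist. Backup CBFs (bCBFs) obtain one by predicting the motion under a backup controller and accepting the states from which this motion safely reaches a small invariant set [3]. The backup controller therefore determines how much freedom the filter allows, which has motivated tuning it online [4].

Daş, van Wijk, Molnar, Ames, and Burdick [1] extended bCBFs to unknown parameters in the drift and the actuation matrix. Their estimator improves the prediction, while the backup controller is one state feedback chosen in advance. Even perfect estimation thus recovers only the safe set of a controller that does not know the parameters. Other adaptive methods let the maneuver itself depend on what has been learned [5], [6]. This raises the question of how much is necessarily lost by fixing the backup controller.

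Earlier comparisons of fixed and parameter-dependent feedback mostly concern stabilization. Blanchini [7] proved their equivalence for continuous-time linear systems with convex, arbitrarily time-varying uncertainty, where nothing can be learned. Ho-Mock-Qai [8] constructed continuous static feedbacks that stabilize countable families, in general without asymptotic convergence. In discrete time, static feedback cannot stabilize every compact set of stabilizable linear systems [9]. Sliding modes cancel matched uncertainty without estimating it [10], and periodic switching functions handle unknown control directions [11]. Observability allows a state feedback to be replaced by a dynamic output feedback [12]. None of these results gives one static feedback that carries out a different prescribed maneuver for each member of a continuum of plants.

We prove that such a feedback exists under the three conditions in Definition 3 (Theorem 1). The uncertainty may be large, unmatched, nonconvex, and dynamic. The input bounds are those of the informed controller, and no exceptional initial states are removed. For a class of analytic systems, we characterize exactly which informed controllers can be reproduced, and give a condition under which unlimited controller memory reproduces no others (Theorem 2).

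Our elementary operations use the equivalent control of [10] and the periodic switching of [11]. Enlarging a class of achievable vector fields by repeated limits follows the pattern of Lie saturation [13] and convex integration [14]. The new step is that, with two actuated directions, these operations can choose between any two achievable motions according to any observable event.

## II. Preliminaries

Let the safe set and the backup set be
$$
\mathcal C_{\rm S}=\{x:h(x)\ge0\},\qquad \mathcal C_{\rm B}=\{x:h_{\rm b}(x)\ge0\}\subseteq\mathcal C_{\rm S},
$$
with $h,h_{\rm b}$ continuous. A *robust backup controller* is a feedback $k_{\rm b}(x)$ that respects the input bounds and renders $\mathcal C_{\rm B}$ forward invariant for every value of the uncertainty $\theta$ [1, Assumption 2].

Write $\varphi_k(\tau,x,\theta)$ for the state at time $\tau$ under a controller $k$. For a horizon $T$, its backup margin is
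$$
H_k(x,\theta)=\min\Big\{\min_{\tau\in[0,T]}h(\varphi_k(\tau,x,\theta)),\ h_{\rm b}(\varphi_k(T,x,\theta))\Big\}.
$$
Its implicit safe set is $\mathcal C_{\rm I}^k(\theta)=\{x:H_k(x,\theta)\ge0\}$. The method of [1] certifies a subset of $\mathcal C_{\rm I}^{k_{\rm b}}(\theta)$, with a tightening that vanishes with the estimation error bounds.

Throughout, smooth means $C^\infty$, and $\mathbb B$ is the closed unit ball.

## III. Problem Formulation

Let $x\in\mathbb R^n$ be measured and $\theta\in\mathbb R^N$ be hidden. With $\xi=(x,\theta)$, consider
$$
\dot\xi=F(\xi,u)=f(\xi)+g(\xi)u,\qquad u\in\mathcal U. \tag{1}
$$
Here $f$ and $g$ are smooth, and $\mathcal U\subset\mathbb R^m$ is compact and convex with nonempty interior. The hidden variable starts in a compact set $\Theta$ and remains there under every input. A superscript $x$ denotes the first $n$ rows. The model of [1] has $\dot\theta=0$, with $F^x$ affine in $\theta$.

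An *informed controller* is a locally Lipschitz map $\kappa:\mathbb R^n\times\Theta\to\mathcal U$. Define
$$
\mathcal U_\kappa(x)=\operatorname{conv}\kappa(x,\Theta),\qquad \Sigma=\{x:\mathcal U_\kappa(x)\text{ is a single point}\}.
$$
On the closed set $\Sigma$, the informed controller makes no use of $\theta$.

**Definition 1.** The controller $\kappa$ is *emulable* if the following holds. For every $\varepsilon>0$, every $T>0$, and every compact $\mathcal K\subset\mathbb R^n\times\Theta$ from which its solutions $\xi_\kappa$ exist on $[0,T]$, there is a smooth $k:\mathbb R^n\to\mathcal U$ whose solutions $\xi_k$ satisfy
$$
\|\xi_k(t,\xi_0)-\xi_\kappa(t,\xi_0)\|<\varepsilon,\qquad\forall t\in[0,T],\ \forall\xi_0\in\mathcal K. \tag{2}
$$

A static feedback has no timer, so we measure progress with the state. A row vector $\ell$ is a *clock* on an open set $O\subset\mathbb R^n$ if
$$
r(\xi,u):=\ell F^x(\xi,u)>0,\qquad\forall x\in O,\ \theta\in\Theta,\ u\in\mathcal U_\kappa(x).
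$$
For a mechanical system with measured positions and velocities, position along the current velocity is a local clock wherever that velocity is nonzero.

The derivative of a function $y(\xi)$ with respect to the clock, under a constant input $u$, is
$$
L_uy(\xi)=Dy(\xi)F(\xi,u)/r(\xi,u).
$$
At fixed $\xi$, each $L_{u_j}\cdots L_{u_1}x$ is a rational function of $u_1,\dots,u_j$.

**Definition 2.** Points $(x,\theta)$ and $(x,\theta')$ are *indistinguishable* if all these rational functions agree at the two points.

This is the test by iterated Lie derivatives from [15], written in clock time. By rationality, it suffices to check inputs in any set with nonempty interior.

**Definition 3.** A state is *regular* if it has an open neighborhood $O$ such that:

- **(R1)** there is a clock on $O$;
- **(R2)** $\operatorname{rank}[\,f^x\ \ g^x\,]\ge3$ on $O\times\Theta$;
- **(R3)** $\kappa$ takes equal values at points of $O\times\Theta$ that are indistinguishable for this clock.

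Let $\Omega$ be the open set of regular states. Condition (R2) requires at least two inputs. Condition (R3) is automatic when the derivatives above determine $\theta$.

**Assumption 1.** Every solution of $\dot\xi\in F(\xi,\mathcal U_\kappa(x))$ in $\mathbb R^n\times\Theta$ satisfies $x(t)\in\Omega\cup\Sigma$ for almost every $t$.

In particular, Assumption 1 holds if every state at which $\kappa$ depends on $\theta$ is regular.

**Problem 1.** Determine which informed controllers are emulable, and hence when a fixed backup controller can recover $\mathcal C_{\rm I}^\kappa(\theta)$ for all $\theta$ at once.

## IV. Main Results

We first introduce local operations that static feedback can perform. Next, we show that they implement decisions based on hidden derivatives, outside a set that is small for any prescribed measure. A separation argument removes this exceptional set. Finally, we join the local feedbacks and derive the safety results.

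### A. Operations on static feedbacks

In Sections IV-A to IV-C, fix a closed parallelepiped $R\subset\mathbb R^n$, the set $M=R\times\Theta$, and a compact convex $\bar{\mathcal U}\subseteq\mathcal U$ with nonempty interior. Suppose that $r>0$ on $M\times\bar{\mathcal U}$ and that (R2) holds on $M$.

Use $s=\ell x$ as the independent variable, and let a prime denote $d/ds$. Then $\zeta=(\xi,t)$ satisfies $\zeta'=G(\xi,u)$, where
$$
G(\xi,u)=\frac{(F(\xi,u),1)}{r(\xi,u)},\qquad P(\xi)=G(\xi,\bar{\mathcal U}).
$$
The set $P(\xi)$ is compact and convex, being a linear-fractional image of $\bar{\mathcal U}$. By (R2), its projection onto the $x$ coordinates has affine dimension at least two.

A *motion* is a Lipschitz curve $\zeta:[0,b]\to M\times\mathbb R$ with $t(0)=0$ and $\zeta'\in P(\xi)$ a.e. Its length $b=\ell(x(b)-x(0))$ is bounded. We extend motions constantly beyond $b$ and use the uniform metric.

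A *rule* is an upper semicontinuous map $V$ on $M$ with nonempty compact convex values $V(\xi)\subseteq P(\xi)$. A *$V$-motion* is a motion with $\zeta'\in V(\xi)$ a.e.

We use the following form of the convergence theorem for differential inclusions [16]. Suppose that $\zeta_j\to\zeta$ and that $[0,1]$-valued functions $\chi_j$ converge weak-* to $\chi$. On any interval,
$$
\zeta_j'\in(1-\chi_j)V_0(\xi_j)+\chi_jV_1(\xi_j)\ \ \forall j
\quad\Longrightarrow\quad
\zeta'\in(1-\chi)V_0(\xi)+\chi V_1(\xi). \tag{3}
$$
To verify this, integrate the support function inequalities over subintervals, pass to the limit using upper semicontinuity, and differentiate for a countable dense set of directions. By (3) and the Arzelà–Ascoli theorem, the $V$-motions form a compact set for every rule $V$.

Fix a smooth map $y$ from a neighborhood of $M$ to $\mathbb R^p$ whose first $n$ components are $x$.

**Definition 4.** A rule $V$ is *$y$-realizable* if there are smooth maps $k_j:\mathbb R^p\to\bar{\mathcal U}$ such that every subsequential limit of motions generated by $u=k_j(y(\xi))$ is a $V$-motion.

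We omit $y$ when it is fixed.

**Lemma 1 (Closure).** If the rules $V_j$ are realizable and every subsequential limit of $V_j$-motions is a $V$-motion, then the rule $V$ is realizable.

*Proof.* By compactness, there is a feedback whose motions all lie within $1/j$ of $V_j$-motions. These feedbacks realize $V$. ∎

**Lemma 2 (Blending).** If $V_0,V_1$ are realizable and $\lambda:\mathbb R^p\to[0,1]$ is continuous, then $(1-\lambda(y))V_0+\lambda(y)V_1$ is realizable.

*Proof.* By uniform approximation and Lemma 1, we may take $\lambda$ smooth with values in $(0,1)$. Define disjoint open subsets of $\mathbb R^p$ by
$$
Z_j^1=\{0<\operatorname{frac}(j\ell x)<\lambda\},\qquad Z_j^0=\{\lambda<\operatorname{frac}(j\ell x)<1\}.
$$
Let $W_j$ equal $V_1$ on $y^{-1}(Z_j^1)$, $V_0$ on $y^{-1}(Z_j^0)$, and $P$ elsewhere.

This rule is realizable. Indeed, let $k_i^0,k_i^1$ realize $V_0,V_1$. Choose smooth cutoffs $\beta_i$ supported in $Z_j^1$ and equal to one on compact sets exhausting it. Then $(1-\beta_i)k_i^0+\beta_ik_i^1$ realizes $W_j$, as one sees by restricting limit motions to compact intervals spent in either open set.

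For large $j$, both $j\ell x$ and $j\ell x-\lambda(y)$ increase strictly along every motion. Motions therefore leave $Z_j^0\cup Z_j^1$ at only finitely many instants. In each complete clock period of length $1/j$, the fraction spent in $Z_j^1$ is $\lambda(y)+O(1/j)$. Along convergent motions, the indicators of $Z_j^1$ thus converge weak-* to $\lambda(y)$. Apply (3) and Lemma 1. ∎

For $w\in P(\xi)$, let $Yw\in\mathbb R^p$ be $Dy(\xi)$ applied to the $\xi$ component of $w$. For a row vector $a$, call $a[w]=aYw$ the *$a$-rate* of $w$. Both expressions extend linearly to differences of velocities.

**Lemma 3 (Sliding).** Let $V_0,V_1$ be realizable, and fix $a$ and $c\in\mathbb R$. Let $O_=$ be the set where all $a$-rates in $V_0\cup V_1$ lie strictly on one side of $c$. Let $O_{\ne}$ be the set where the rates in $V_0$ lie strictly on one side and those in $V_1$ strictly on the other. Then
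$$
V=\begin{cases}
V_0&\text{on }O_=,\\
\{w\in\operatorname{conv}(V_0\cup V_1):a[w]=c\}&\text{on }O_{\ne},\\
P&\text{elsewhere}
\end{cases}
$$
is a realizable rule.

*Proof.* The two sets are disjoint and relatively open, so $V$ is a rule. Put $\sigma=ay-c\,\ell x$, so that $\sigma'=a[\zeta']-c$.

For $j\ge3$, choose a continuous 1-periodic $\Lambda_j:\mathbb R\to[0,1]$ that equals one near the integers and vanishes at distance at least $1/j$ from them. By Lemma 2, the blend of $V_0,V_1$ with weight $\lambda_j=\Lambda_j(j\sigma)$ is realizable. Consider a limit of motions of these blends.

Near an instant at which the limit lies in $O_=$, the approximating motions have $\sigma'$ of one sign and bounded away from zero. They cross $O(j)$ layers on which $\lambda_j\ne0$, each in clock time $O(j^{-2})$. Hence $\lambda_j\to0$ in $L^1$, and (3) gives $\zeta'\in V_0$.

Near an instant at which the limit lies in $O_{\ne}$, the quantity $j\sigma$ cannot cross integers in one direction or half-integers in the other. Its oscillation is at most two, so $\sigma$ is constant along the limit. Also, (3) gives $\zeta'\in\operatorname{conv}(V_0\cup V_1)$. The limit is therefore a $V$-motion, and Lemma 1 applies. ∎

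### B. Decisions based on hidden derivatives

Fix a Borel probability measure $\mu$ on $M$. A *selection* is a Borel map $v$ with $v(\xi)\in P(\xi)$. Its error relative to a rule is
$$
e_{V,v}(\xi)=\max_{w\in V(\xi)}\|w-v(\xi)\|.
$$
Let $\mathcal A$ consist of the selections $v$ for which $e_{V_j,v}\to0$ in $\mu$-measure for some realizable rules $V_j$. In this subsection, we ignore $\mu$-null sets.

The class $\mathcal A$ contains every $G_u=G(\cdot,u)$ with $u\in\bar{\mathcal U}$. It is closed under convergence in measure. By Lemma 2, it is also closed under blending with continuous functions of $y$, and in particular it is convex.

Lemma 3, applied to rules whose errors converge a.e., gives a further operation.

**(S)** Let $v_0,v_1\in\mathcal A$ have $a$-rates different from $c$ a.e. Where $c$ lies between these rates, replace $v_0$ by the point of the segment $[v_0,v_1]$ with rate $c$. Elsewhere keep $v_0$. The result belongs to $\mathcal A$.

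Repeating (S) in small steps gives a comparison operation.

**Lemma 4 (Sweeping).** Let $v,w\in\mathcal A$. Where $a[v]<\min\{c,a[w]\}$, let $S_{a,c}(v,w)$ be the point of $[v,w]$ with rate $\min\{c,a[w]\}$. Elsewhere let it equal $v$. Then $S_{a,c}(v,w)\in\mathcal A$. In particular, $\mathcal A$ contains
$$
\max\nolimits_a(v,w):=\begin{cases}w&\text{where }a[w]>a[v],\\ v&\text{elsewhere.}\end{cases} \tag{4}
$$

*Proof.* Fix $\eta\in(0,1)$. Start with $z_0=v$ and a level $c_0$ below $c$ and below all possible rates. Given $z_{i-1}$, choose
$$
c_i\in[c_{i-1}+\eta^2/2,\ c_{i-1}+\eta^2],
$$
and obtain $z_i$ by applying (S) at level $c_i$ to $z_{i-1}$ and $(1-\eta)z_{i-1}+\eta w$. Only countably many levels violate the hypothesis of (S), and we avoid them. Stop at the first $K$ with $c_K>c-\eta^2$.

At a fixed $\xi$, every $z_i$ lies on $[v,w]$. There are three cases.

- If $a[w]=a[v]$, no step moves the point.
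- If $a[w]<a[v]$, at most one step moves it, by at most $\eta\|w-v\|$. After that step, its rate lies below all later levels and cannot increase.
- If $a[w]>a[v]$, take $\eta<a[w]-a[v]$. The first level above $a[v]$ moves the point, and each later level does so while the current rate is below $a[w]-\eta$. Thus $z_K=v$ if $c_K\le a[v]$. Otherwise,
$$
\min\{c_K,a[w]-\eta\}\le a[z_K]\le\min\{c_K,a[w]\}.
$$

Hence $z_K\to S_{a,c}(v,w)$ a.e. as $\eta\to0$ along a sequence. Taking $c$ above all rates gives (4). ∎

Operation (4) chooses between two selections by comparing their own rates. We now transfer a test made on one pair to any other pair. This is where (R2) is essential.

Call a Borel set $A$ *decidable* if $1_Aw+1_{A^c}v\in\mathcal A$ for all $v,w\in\mathcal A$.

**Lemma 5 (Decision).** The decidable sets form a $\sigma$-algebra with respect to which $y$ and all $L_uy$, $u\in\bar{\mathcal U}$, are measurable.

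*Proof.* Complements are obtained by exchanging $v$ and $w$, intersections by making two choices in succession, and increasing unions by taking limits. Lemma 2 and approximation of indicators by continuous functions show that $y$ is measurable.

Let $\mathcal G$ be the $\sigma$-algebra generated by the functions $Yv$, $v\in\mathcal A$. Since $YG_u=L_uy$, it remains to show that every set in $\mathcal G$ is decidable.

First fix $v^-,v^+\in\mathcal A$ and a row vector $b$ such that $d=v^+-v^-$ satisfies $b[d]>0$ a.e. Define
$$
\mathcal D=\{A:\ v^-+1_Ad\in\mathcal A\}.
$$
The operations $\max_b$ and $\max_{-b}$, together with limits, show that $\mathcal D$ is closed under countable unions and intersections.

*Step 1: for any $w^-,w^+\in\mathcal A$, the set*
$$
N(w^-,w^+)=\{\xi:\ Y(w^+-w^-)\notin\mathbb R\,Yd\}
$$
*belongs to $\mathcal D$.*

Put $v_\eta^\pm=(1-\eta)v^\pm+\eta w^\pm$ and $d_\eta=v_\eta^+-v_\eta^-$. Let $C$ bound the difference between any two $b$-rates in $P(\xi)$, uniformly in $\xi$, and let $M_\eta=\{b[d]>2C\eta\}$.

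Call $v^+,v_\eta^+$ *high* and $v^-,v_\eta^-$ *low*. On $M_\eta$, each high value has a larger $b$-rate than each low value. There, $\max_b$ returns a high value when either argument is high, and $\max_{-b}$ returns a high value exactly when both are high.

For a coordinate row vector $a$, define on $M_\eta$ the slopes
$$
\rho=a[d]/b[d],\qquad \rho_\eta=a[d_\eta]/b[d_\eta].
$$
For rational $q$, the selection $\max_{a-qb}(v^-,v^+)$ is high exactly where $\rho>q$. Using $qb-a$ gives the test $\rho<q$. The pair $v_\eta^\pm$ gives the same tests for $\rho_\eta$.

We can therefore produce a member of $\mathcal A$ that, on $M_\eta$, is high exactly on any prescribed finite union of the sets
$$
\{\rho<q<\rho_\eta\},\qquad\{\rho_\eta<q<\rho\},
$$
and low elsewhere. Their union over all $q$ and $a$ is the part of $M_\eta$ where $Yd_\eta$ is not parallel to $Yd$. This is $M_\eta\cap N(w^-,w^+)$.

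Choose a finite union that misses at most measure $\eta$ of this set. The resulting selection is within $O(\eta)$ of $v^-+1_{N(w^-,w^+)}d$, outside a set of measure at most $\eta+\mu(M\setminus M_\eta)$. Errors do not accumulate, because every operation returns one of the same four values. Let $\eta\to0$.

*Step 2: $\mathcal G\subseteq\mathcal D$.*

By Fubini's theorem, almost every row vector $a$ has a nonconstant rate on $P(\xi)$ for $\mu$-a.e. $\xi$. Choose a basis of such vectors, and let $a$ be one of them or its negative.

Let $v\in\mathcal A$, choose $u^\circ\in\operatorname{int}\bar{\mathcal U}$, and put $\tilde v=(1-\eta)v+\eta G_{u^\circ}$. A nonconstant linear-fractional function has no interior maximum. Hence $a[\tilde v]<\max_{w\in P(\xi)}a[w]$ a.e.

For a countable dense set $\{u_i\}\subset\bar{\mathcal U}$, we claim that
$$
\{a[\tilde v]<c\}=\bigcup_iN\big(\tilde v,\ S_{a,c}(\tilde v,G_{u_i})\big). \tag{5}
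$$
Outside the set on the left, every sweep leaves $\tilde v$ unchanged, which proves one inclusion.

At a point inside it, $\{w\in P(\xi):a[w]>a[\tilde v]\}$ is nonempty and relatively open. It has the same affine hull as $P(\xi)$. By (R2), its image under $Y$ is not contained in the line $Y\tilde v+\mathbb R\,Yd$. Some $G_{u_i}$ therefore has a larger rate than $\tilde v$ and an image off this line. The corresponding sweep moves $\tilde v$ by a positive multiple of $G_{u_i}-\tilde v$. This proves (5).

By Step 1, both $\{a[\tilde v]<c\}$ and $\{a[\tilde v]>c\}$ belong to $\mathcal D$ for every $c$. Countable intersections give their complements. The sets that belong to $\mathcal D$ together with their complements form a $\sigma$-algebra, and $Y\tilde v$ is measurable for it. Letting $\eta\to0$ shows that $Yv$ is measurable too.

*Step 3: arbitrary pairs.*

Let $v,w\in\mathcal A$ and $A\in\mathcal G$. Given $\eta>0$, choose $u$ such that $\tilde w=(1-\eta)w+\eta G_u$ satisfies $Y(\tilde w-v)\ne0$ a.e. At each $\xi$, the excluded inputs lie in a proper affine subspace, so Fubini's theorem provides such a $u$. It likewise provides $b$ with $b[\tilde w-v]\ne0$ a.e.

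Set $v^+=\max_b(v,\tilde w)$, $v^-=\max_{-b}(v,\tilde w)$, and $B=\{b[\tilde w-v]>0\}\in\mathcal G$. Apply Step 2 to the set
$$
(A\cap B)\cup(A^c\cap B^c).
$$
The resulting selection is $1_A\tilde w+1_{A^c}v$. Let $\eta\to0$. ∎

### C. Removing the exceptional set

**Lemma 6.** Let $y^+=(y,L_{u_1}y,\dots,L_{u_j}y)$ with $u_1,\dots,u_j\in\bar{\mathcal U}$. Every $y^+$-realizable rule is $y$-realizable.

*Proof.* By Lemma 1, it suffices to show that $v^*(\xi)=G(\xi,k(y^+(\xi)))$ is $y$-realizable for each smooth $\bar{\mathcal U}$-valued $k$.

For any $\mu$, Lemma 5 shows that $k(y^+)$ is a limit of simple functions on decidable sets. Choosing among the corresponding $G_u$ and taking limits gives $v^*\in\mathcal A$.

Let $\mathcal E$ be the set of continuous functions $\psi$ on $M$ such that $\psi\ge e_{V,v^*}$ for some $y$-realizable $V$. Lemma 2 makes $\mathcal E$ convex. The errors $e_{V,v^*}$ are uniformly bounded and upper semicontinuous, so each is a decreasing limit of continuous functions. Consequently,
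$$
\inf_{\psi\in\mathcal E}\int\psi\,d\mu=0\qquad\text{for every probability measure }\mu. \tag{6}
$$

Suppose that $\mathcal E$ misses the open convex set $\{\psi:\max\psi<\varepsilon\}$. The Hahn–Banach and Riesz theorems give a nonzero separating measure. It is positive, because subtracting any nonnegative function preserves that open set. After normalization, it satisfies $\int\psi\,d\mu\ge\varepsilon$ on $\mathcal E$, contradicting (6).

For every $\varepsilon>0$, some realizable rule is therefore within $\varepsilon$ of $v^*$ at every point. Apply Lemma 1. ∎

**Proposition 1.** Let $\kappa:M\to\bar{\mathcal U}$ be continuous and take equal values at indistinguishable points. There are smooth $k_i:\mathbb R^n\to\bar{\mathcal U}$ such that every subsequential uniform limit of their trajectories in $M$ solves $\dot\xi=F(\xi,\kappa(\xi))$.

*Proof.* Take $\{u_i\}$ dense in $\bar{\mathcal U}$, and define
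$$
y^0=x,\qquad y^{j}=(y^{j-1},L_{u_1}y^{j-1},\dots,L_{u_j}y^{j-1}).
$$
Two points at which all $y^j$ agree are indistinguishable. Thus $\kappa$ factors continuously through the compact image of $(y^j)_{j\ge0}$. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in finitely many of these coordinates. Projection onto $\bar{\mathcal U}$ and mollification give approximations $k(y^j)$ with $k$ smooth and $\bar{\mathcal U}$-valued.

Each rule $G(\cdot,k(y^j))$ is $y^j$-realizable by definition. Repeated use of Lemma 6 makes it $x$-realizable. By Lemma 1, so is $G(\cdot,\kappa)$.

Finally, $t$ is a component of each motion, and $t'=1/r$ is bounded above and away from zero. The conclusion therefore also holds in physical time. ∎

### D. Emulation and safety

**Theorem 1.** Consider (1) and an informed controller $\kappa$ satisfying Assumption 1. Then $\kappa$ is emulable. If $\kappa$ is smooth and independent of $\theta$ near a closed set $\mathcal C\subset\mathbb R^n$, the feedback in (2) can be chosen equal to $\kappa$ on $\mathcal C$.

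*Proof.* Fix $\mathcal K,T,\varepsilon$. Choose a closed ball in $\mathbb R^n$ whose interior contains the closed $\varepsilon$-neighborhood of the $x$ components of all informed trajectories from $\mathcal K$. All curves below start in $\mathcal K$ and are stopped at time $T$ or on reaching the boundary of this ball. They are uniformly Lipschitz.

For a compact $D\subset\Omega\setminus\Sigma$ and $\delta>0$, consider curves satisfying, a.e.,
$$
\begin{aligned}
&\dot\xi\in F\big(\xi,\ \mathcal U\cap(\mathcal U_\kappa(x)+\delta\mathbb B)\big),\\
&\dot\xi=F(\xi,\kappa(\xi))\quad\text{whenever }x\in D.
\end{aligned} \tag{7}
$$

*Choice of $D$ and $\delta$.* We can choose them so that all these curves are within $\varepsilon/2$ of the informed trajectories with the same initial points. Otherwise, let the interiors of $D_j$ exhaust $\Omega\setminus\Sigma$, let $\delta_j\to0$, and take a limit of counterexamples. The limit solves $\dot\xi\in F(\xi,\mathcal U_\kappa(x))$, and it solves the informed equation while $x\in\Omega\setminus\Sigma$. On $\Sigma$, the inclusion is the informed equation. By Assumption 1 and uniqueness, the limit is an informed trajectory. This contradicts continuous dependence on the initial point.

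*Local feedbacks.* Cover $D$ by finitely many open sets whose compact closures avoid $\Sigma$ and lie in neighborhoods from Definition 3. Decrease $\delta$ so that, on each closure, the corresponding clock has positive rate for all $u\in\mathcal U_\kappa(x)+\delta\mathbb B$. This positivity persists for nearby row vectors, among which we choose $n$ linearly independent ones.

Around each $\bar x\in D$, take a small parallelepiped $R$ inside one of these open sets, with faces on level sets of the chosen vectors. Require $\|\kappa(x,\theta)-\kappa(\bar x,\theta)\|\le\delta/2$ on $R\times\Theta$. Then
$$
\bar{\mathcal U}=\mathcal U\cap\big(\mathcal U_\kappa(\bar x)+\tfrac\delta2\mathbb B\big)
$$
has nonempty interior and satisfies
$$
\kappa(x,\Theta)\subseteq\bar{\mathcal U}\subseteq\mathcal U_\kappa(x)+\delta\mathbb B,\qquad x\in R.
$$
Proposition 1 applies. Select $R_1,\dots,R_J$ whose interiors cover $D$, with feedback sequences $k_i^1,\dots,k_i^J$.

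*Joining the feedbacks.* Choose a smooth $\mathcal U$-valued $k^0$ within $\delta$ of $\kappa(\cdot,\theta_0)$ for some fixed $\theta_0\in\Theta$, and equal to it on $\mathcal C$. Put $E_j=\operatorname{int}R_j\setminus\bigcup_{l<j}R_l$. Let $\beta_i^j$ be smooth cutoffs supported in $E_j$ and equal to one on compact sets exhausting $E_j$. Define
$$
k_i=\Big(1-\sum_j\beta_i^j\Big)k^0+\sum_j\beta_i^jk_i^j.
$$
These feedbacks are smooth, equal $\kappa$ on $\mathcal C$, and take values in $\mathcal U\cap(\mathcal U_\kappa(x)+\delta\mathbb B)$.

Every limit of their trajectories satisfies the inclusion in (7). It spends zero time on the faces, because the linear function defining each face has positive derivative there. Within each $E_j$, it solves the informed equation by Proposition 1. It therefore satisfies all of (7).

By compactness, all stopped trajectories of $k_i$ satisfy the error bound in (2) for large $i$. That bound prevents them from reaching the boundary of the ball, so (2) holds on $[0,T]$. ∎

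**Corollary 1 (Recovery of the implicit safe set).** Let $\kappa$ satisfy Assumption 1 and agree near $\mathcal C_{\rm B}$ with a smooth robust backup controller. Let its solutions from $K\times\Theta$ exist on $[0,T]$, with $K$ compact. For every $\varepsilon>0$, there is one smooth robust backup controller $k_{\rm b}$ such that $|H_{k_{\rm b}}-H_\kappa|<\varepsilon$ on $K\times\Theta$. In particular,
$$
\{x\in K:H_\kappa(x,\theta)\ge\varepsilon\}\subseteq\mathcal C_{\rm I}^{k_{\rm b}}(\theta),\qquad\forall\theta\in\Theta.
$$

*Proof.* Apply Theorem 1 with $\mathcal C=\mathcal C_{\rm B}$, and use uniform continuity of $h,h_{\rm b}$ on compact sets. The feedback is unchanged on $\mathcal C_{\rm B}$, so uniqueness of solutions preserves its invariance. ∎

The informed controller may also be a safety filter. Its barrier inequality then prevents the emulation errors from accumulating.

**Corollary 2 (Safety without an estimator).** Let $\kappa$ satisfy Assumption 1. Let $H$ be continuous on $\mathbb R^n\times\Theta$, with $\{H\ge0\}$ compact and contained in $\mathcal C_{\rm S}\times\Theta$. Suppose that, for some $\alpha,\varepsilon>0$, informed trajectories from this set satisfy
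$$
H(\xi(t))-2\varepsilon\ge e^{-\alpha t}\big(H(\xi(0))-2\varepsilon\big).
$$
Then one smooth $k:\mathbb R^n\to\mathcal U$ keeps $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$ whenever $H(\xi(0))\ge\varepsilon$.

*Proof.* Informed trajectories from $\mathcal K=\{H\ge\varepsilon\}$ satisfy $H\ge2\varepsilon-\varepsilon e^{-\alpha t}$ and remain in $\mathcal K$. Apply Theorem 1 with $T=1$, making the error in $H$ smaller than $\varepsilon(1-e^{-\alpha})$. The resulting trajectories have $H>0$ on $[0,1]$ and lie in $\mathcal K$ at time one. Repeat. ∎

For analytic systems, we can answer Problem 1 exactly when the first two regularity conditions hold globally.

**Theorem 2.** Let $f,g$ be real analytic, with $\operatorname{rank}[\,f^x\ g^x\,]=m+1\ge3$ on $\mathbb R^n\times\Theta$. Suppose that $\mathbb R^n$ is covered by open sets $O$, each with a row vector $\ell$ such that $r>0$ on $O\times\Theta\times\mathcal U$. For an informed controller $\kappa$, the following are equivalent:

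- **(a)** $\kappa$ is emulable.
- **(b)** Condition (R3) holds for each pair $(O,\ell)$.

If each clock rate $r$ is independent of $\theta$, they are also equivalent to:

- **(c)** Definition 1 holds with arbitrary causal controllers in place of static ones.

Here a causal controller is any deterministic law that computes $u(t)\in\mathcal U$ from $t$ and $x|_{[0,t]}$ and has locally unique closed-loop solutions.

*Proof.* Theorem 1 gives (b)⇒(a), and (a)⇒(c) is immediate.

Let $\xi_0,\tilde\xi_0\in O\times\Theta$ be indistinguishable. For some $s_0>0$, all trajectories from these points stay in $O\times\Theta$ for clock time $s_0$. Apply the same finite sequence of constant inputs at both points, with total clock duration at most $s_0$. The two measured endpoints are analytic in the durations. Their Taylor coefficients at zero are given by the derivatives in Definition 2, so the endpoints agree throughout the simplex of durations. By $L^1$ approximation, every measurable input $u(s)$ gives the same $x(s)$ from both points.

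It follows by uniqueness that any smooth static feedback gives the same $x(s)$ from both points. If $r$ is independent of $\theta$, then $t(s)$ also agrees, and the same conclusion holds for every causal controller.

Under (a), or under (c) with the additional hypothesis, let the emulation error tend to zero. The two informed trajectories then have the same measured path for small $s$. Differentiating at zero gives
$$
G^x(\xi_0,\kappa(\xi_0))=G^x(\tilde\xi_0,\kappa(\tilde\xi_0))=G^x(\xi_0,\kappa(\tilde\xi_0)).
$$
The rank hypothesis makes $u\mapsto G^x(\xi_0,u)$ injective. Hence $\kappa(\xi_0)=\kappa(\tilde\xi_0)$, which proves (b). ∎

**Remark 1.** The Appendix shows that (R1) cannot be omitted and that rank three in (R2) cannot be lowered to two. It also gives a task that a fixed feedback solves for all constant parameters, although no controller can solve it for arbitrarily time-varying ones.

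**Remark 2.** Accuracy requires gain. Suppose that $\kappa(x_0,\theta)\ne\kappa(x_0,\theta')$, that both points lie in $\mathcal K$, and that $g$ has full column rank at both. Let $k$ satisfy (2) and have Lipschitz constant $L$. From either point, its mean input over $[0,\tau]$ is within $O(\varepsilon/\tau+\tau)$ of the corresponding value of $\kappa$. It is also within $O(L\tau)$ of $k(x_0)$. Taking $\tau$ to be a large fixed multiple of $\varepsilon$ gives $L\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$. We prove no upper bound on $L$ and no quantitative noise tolerance.

**Remark 3.** Corollary 1 concerns the set that the method of [1] approaches as its estimation error vanishes. A larger backup gain can increase the tightening during learning. The corollary does not establish feasibility of that method's quadratic program.

## V. Planar Quadrotor Example

Consider the quadrotor of [1], with pitch angle $\vartheta\in\mathbb R$ and an additional horizontal gust $d_1$:
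$$
\begin{aligned}
&\dot p_x=v_x,\qquad\dot p_z=v_z,\qquad\dot\vartheta=\omega,\qquad \dot\omega=\delta_\ell u_1-u_2/J,\\
&\dot v_x=-c_xv_x+d_1+u_1\sin\vartheta/m_{\rm q},\\
&\dot v_z=-c_zv_z-g_{\rm e}+u_1\cos\vartheta/m_{\rm q},\\
&\dot d_1=\nu d_2,\qquad\dot d_2=-\nu d_1.
\end{aligned}
$$
The measured state is $x=(p_x,p_z,\vartheta,v_x,v_z,\omega)$, and $\mathcal U=[0,F_{\max}]\times[-M_{\max},M_{\max}]$. The unknown constants $c_x,c_z,g_{\rm e},m_{\rm q},J,\delta_\ell$ range over any compact set with $g_{\rm e},m_{\rm q},J>0$. When the gust is present, $d_1,d_2,\nu$ are also hidden, and its amplitude and constant frequency $\nu$ range over compact subsets of $(0,\infty)$.

**Proposition 2.** With the gust present, every informed controller is emulable. Without it, $\kappa$ is emulable provided that, at each state with $v_x=v_z=\omega=\sin\vartheta=0$, it is either independent of $\theta$ or commands thrust greater than $\max_\Theta m_{\rm q}g_{\rm e}$ for every $\theta$.

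*Proof.* Put $\mathbf v=(v_x,v_z,\omega)$. Near a state with $\mathbf v=\bar{\mathbf v}\ne0$, the vector $\ell=(\bar{\mathbf v}^\top,0)$ is a clock with rate $r=\bar{\mathbf v}^\top\mathbf v$. The input fields $g_1,g_2$ are independent and have zero position components, whereas those of $f$ form $\mathbf v$. This proves (R1) and (R2).

Since $r$ is linear in $x$, the derivatives in Definition 2 determine the ordinary iterated Lie derivatives $\mathcal L$ of $x$ along $f,g_1,g_2$. The identities
$$
\mathcal L_{g_1}\mathbf v=(\sin\vartheta/m_{\rm q},\ \cos\vartheta/m_{\rm q},\ \delta_\ell),\qquad\mathcal L_{g_2}\omega=-1/J
$$
determine $m_{\rm q},\delta_\ell,J$. For $A=\mathcal L_f(v_x,v_z)=(d_1-c_xv_x,\ -g_{\rm e}-c_zv_z)$, we have
$$
\mathcal L_{g_1}A=-\frac{(c_x\sin\vartheta,\ c_z\cos\vartheta)}{m_{\rm q}},\qquad
\mathcal L_{g_2}\mathcal L_f\mathcal L_{g_1}A=\frac{(c_x\cos\vartheta,\ -c_z\sin\vartheta)}{m_{\rm q}J}.
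$$
These determine $c_x,c_z$, after which $A$ determines $g_{\rm e},d_1$. With the gust present, further drift derivatives determine $\nu d_2$, $\nu^2d_1$, and $\nu^3d_2$. As the amplitude and frequency are positive, they determine $\nu,d_2$. Thus (R3) holds, and every state with $\mathbf v\ne0$ is regular.

Now take a solution of the inclusion in Assumption 1, and let $E=\{t:\mathbf v(t)=0\}$. Almost everywhere on $E$, we have $\dot{\mathbf v}=0$, so
$$
u_1\sin\vartheta=-m_{\rm q}d_1,\qquad u_1\cos\vartheta=m_{\rm q}g_{\rm e}.
$$
Hence $\cos\vartheta>0$ and $d_1\cos\vartheta+g_{\rm e}\sin\vartheta=0$ a.e. on $E$. The derivative of this last expression also vanishes a.e. on $E$. Since $\omega=0$ there, we obtain $\dot d_1=0$ a.e. on $E$. With the gust present, $\dot d_1$ has isolated zeros, so $E$ has measure zero.

Without the gust, the same equations give $\sin\vartheta=0$ and $u_1=m_{\rm q}g_{\rm e}$. The stated hypothesis excludes this outside $\Sigma$. In both cases, Assumption 1 holds and Theorem 1 applies. ∎

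For the quadrotor in a gust, one may therefore design a maneuver using the true parameters and the phase, amplitude, and frequency of the gust. A smooth function of the six measured states reproduces that maneuver to any prescribed accuracy over a finite horizon, within the same thrust and moment limits.

## VI. Conclusion

Under a clock condition, a rank condition, and an observability condition, one smooth memoryless feedback uniformly approximates the flow of a controller that knows the hidden parameters and states. Fixing the backup controller then causes no unavoidable loss of backup margin. For the analytic systems of Theorem 2, the observability condition describes exactly which informed controllers can be reproduced. Quantitative gain bounds, practical synthesis, and single-input systems of dimension greater than two remain open.

## Appendix

**Example 1 (Rank two is insufficient).** Consider
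$$
\dot s=1,\qquad\dot z_1=u_1+\theta\psi(s),\qquad\dot z_2=u_2,
$$
with $\mathcal U=[-1,1]^2$, constant $\theta\in[-1,1]$, and safe set $|z_1|\le1$. Let $\psi$ be smooth and positive, with $\int_{\mathbb R}\psi=1.5$ and $\int_0^{0.1}\psi\ge1.4$. Start from $s=-3$, $|z_1|\le1/2$, $|z_2|\le1$. Every state is regular, with clock $s$.

Put $\Psi(s)=\int_{-\infty}^s\psi-3/4$, $e=z_1-\theta\Psi(s)$, and $\kappa=(-\tanh e,0)$. Under this controller, $\sinh e(t)=\exp(-t)\sinh e(0)$. For $s\le0$, write $e(t)=\lambda e(0)$ with $\lambda\in[0,1]$. Then
$$
|z_1|\le\lambda/2+3(1-\lambda)/4+0.1\le0.85.
$$
For $s\ge0$, we have $|e|\le\exp(-3)\sinh(1.25)<0.1$, so again $|z_1|\le0.85$. By Theorem 1, for any finite horizon, one smooth feedback keeps $|z_1|\le0.9$ for all these initial states and parameters.

Now delete $z_2$ and $u_2$. The informed controller, (R1), and (R3) are unaffected, but the rank drops to two. Under any locally Lipschitz $k(s,z_1)$, let $z_1^\pm$ be the solutions for $\theta=\pm1$ from a common initial point. Scalar comparison gives $z_1^+\ge z_1^-$ at $s=0$. At $s=0.1$,
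$$
z_1^+-z_1^-\ge2(1.4)-2(0.1)>2.
$$
One solution is unsafe, so $\kappa$ is not emulable.

Finally, restore both inputs and let $\theta$ vary arbitrarily. At $s=0$, set $\theta=1$ if $z_1\ge0$ and $\theta=-1$ otherwise. Then $|z_1|\ge1.3$ at $s=0.1$ under every controller. No certificate valid for arbitrarily varying parameters can therefore establish the safety obtained above.

**Example 2 (The clock cannot be omitted).** Let $\dot x=u+\theta$ in $\mathbb R^3$, with $\mathcal U=\Theta=\mathbb B$, $\dot\theta=0$, and $\kappa(x,\theta)=\theta$. The rank is three, and the input and velocity determine $\theta$. The informed flow is $x+2\theta t$.

Suppose that $k$ satisfies (2) for $T=1$ and $\mathcal K=2\mathbb B\times\Theta$. Each $x\in2\mathbb B$ is an equilibrium for $\theta=-k(x)$, so $\|k(x)\|<\varepsilon/2$. From $x=0$ with $\|\theta\|=1$, the trajectory stays in $2\mathbb B$ and travels at most $1+\varepsilon/2$ by time one. The informed trajectory travels distance two. Hence $\varepsilon\ge2/3$, and $\kappa$ is not emulable.
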